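\documentclass[12pt,leqno]{article}
\usepackage{latexsym,amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\Mod}{\mathrm{Mod}}

\title{A short proof of Lehmann's theorem on Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\parindent0.0cm
\parskip0.15cm
\maketitle

\begin{abstract}
Lehmann matched the Expansion property of choice functions with a connective-free property, (E), of nonmonotonic consequence operations. We give a short, self-contained proof of his result. The choice functions considered preserve definability, satisfy Contraction, Coherence and Local Monotonicity (the last for definable sets), and lose no chosen element when a set is enlarged to its definable hull. For these functions, the proof does without his assumption that the union of two definable sets is definable.
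\end{abstract}

\section{Introduction}

In~\cite{LehSem}, Lehmann characterized by five properties the consequence operations that are defined by definability-preserving choice functions satisfying Contraction, Coherence and Local Monotonicity. In~\cite{LehExp} he added a fourth condition on the choice function, Sen's~\cite{Sen} property $\gamma$:
\[
\textbf{Expansion} \qquad f(X) \cap f(Y) \subseteq f(X \cup Y).
\]
When a monotonic logic $\Cn$ is given in advance, its logical counterpart is
\[
\cC(\Cn(A) \cap \Cn(B)) \subseteq \Cn(\cC(A) \cup \cC(B)).
\]
This connection appears in Lindstr\"om's work~\cite{Lind}, and the finitary form of the rule is due to Satoh~\cite{Satoh} and Freund~\cite{Freund}. Lehmann's version needs no $\Cn$. With
\[
\cK(A) = \bigcap_{F \supseteq A} \cC(F),
\]
and with a comma standing for a union, it reads
\[
\textbf{(E)} \qquad \cC(\cK(A) \cap \cK(B)) \subseteq \cC(\cC(A), \cC(B)).
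\]

The soundness proof of~\cite{LehExp} applies Expansion to the models of $A$ and the models of $B$. To reach the left side of (E) from there, it needs a separate stage, built on a Distributivity lemma and on Cumulativity. That lemma assumes that the union of two definable sets is definable, and Lehmann asks whether the assumption can be avoided. The new step in this note is to apply Expansion to the models of $\cK(A)$ and the models of $\cK(B)$ instead. Property (E) then comes out of a single chain of inclusions, and the lemma, the extra stage and the assumption all disappear.

For completeness we keep Lehmann's canonical choice function, but obtain Coherence and Expansion from the same one-line observation, with no intermediate reformulation of (E). The argument is carried out once, for a variable set of models, so that it also covers languages with connectives. All three theorems of~\cite{LehExp} are proved in this way, and no earlier result is assumed. In particular, we reprove what is needed of the representation theorems of~\cite{LehSem}, and claim no novelty for that part.

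We first fix the notation. Let $\cL$ be a set of formulas, $\cM$ a set of models and $\models$ a relation between them. For $A \subseteq \cL$, the set of models satisfying all of $A$ is $\widehat{A}$, or $\Mod(A)$. For $X \subseteq \cM$, the set of formulas true throughout $X$ is $\overline{X}$. Both maps reverse inclusions and turn unions into intersections. A set of the form $\widehat{A}$ is \emph{definable}. As in any Galois connection, $X \subseteq \Mod(\overline{X})$, with equality if $X$ is definable, and $\overline{\Mod(\overline{X})} = \overline{X}$.

The five properties of an operation $\cC : 2^{\cL} \to 2^{\cL}$, which we call \emph{basic}, are:
\[
\begin{array}{ll}
\textbf{Inclusion} & A \subseteq \cC(A), \\
\textbf{Idempotence} & \cC(\cC(A)) = \cC(A), \\
\textbf{Cautious Monotonicity} & A \subseteq B \subseteq \cC(A) \Rightarrow \cC(A) \subseteq \cC(B), \\
\textbf{Conditional Monotonicity} & \cC(A,B) \subseteq \cC(\cC(A),B), \\
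\textbf{Threshold Monotonicity} & \cC(A) \subseteq B \subseteq D \Rightarrow \cC(B) \subseteq \cC(D).
\end{array}
\]
Inclusion alone gives
\begin{equation}
\label{eq:K}
A \subseteq \cK(A) \subseteq \cC(A).
\end{equation}
A choice function $f : 2^{\cM} \to 2^{\cM}$ \emph{represents} $\cC$ if $\cC(A) = \overline{f(\widehat{A})}$ for all $A$. It \emph{preserves definability}, a notion due to Schlechta~\cite{Schl}, if it maps definable sets to definable sets. Its other properties of interest are:
\[
\begin{array}{ll}
\textbf{Contraction} & f(X) \subseteq X, \\
\textbf{Coherence} & X \subseteq Y \Rightarrow X \cap f(Y) \subseteq f(X), \\
\textbf{Local Monotonicity} & f(\widehat{A}) \subseteq X \subseteq \widehat{A} \Rightarrow f(X) \subseteq f(\widehat{A}), \\
\textbf{(H)} & f(X) \subseteq f(\Mod(\overline{X})).
\end{array}
\]
The hull condition (H) appears, without a name, in all three theorems of~\cite{LehExp}. Here and in Expansion, $X$ and $Y$ are arbitrary sets of models. In Local Monotonicity the larger set is definable. The paper~\cite{LehExp} takes this property from the work published as~\cite{LehSem}, whose representation theorem concerns definable sets only. An example at the end shows that Theorems~\ref{th:comp} and~\ref{th:conn} would be false if the larger set were arbitrary.

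We begin with completeness. Let $\cC$ have the basic properties and (E). A \emph{theory} is a set $T$ with $\cC(T) = T$. Let $\cM$ be any set of theories such that
\begin{equation}
\label{eq:sep}
\text{each theory is the intersection of the members of $\cM$ that include it,}
\end{equation}
the empty intersection being $\cL$. The set of all theories is one such $\cM$. Let $T \models a$ mean $a \in T$, so that $\overline{X} = \bigcap_{T \in X} T$, and put
\[
f(X) = \{ T \in X \mid \cC(\overline{X}) \subseteq T \}.
\]
Contraction is clear. So is (H), since $\Mod(\overline{X})$ includes $X$ and makes the same formulas true.

By Threshold Monotonicity, every theory $T$ satisfies
\begin{equation}
\label{eq:T}
\cC(A) \cup B \subseteq T \;\Rightarrow\; \cC(\cC(A),B) \subseteq \cC(T) = T.
\end{equation}
For Coherence, let $X \subseteq Y$ and $T \in X \cap f(Y)$. Conditional Monotonicity and~(\ref{eq:T}) give
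\[
\cC(\overline{X}) = \cC(\overline{Y},\overline{X}) \subseteq \cC(\cC(\overline{Y}),\overline{X}) \subseteq T,
\]
so $T \in f(X)$. For Expansion, note that $\cK(\overline{X}) = \overline{X}$ for every $X$, by~(\ref{eq:K}) and because $\cK(\overline{X}) \subseteq \cC(S) = S$ for each $S \in X$. Hence, if $T \in f(X) \cap f(Y)$, then (E) and~(\ref{eq:T}) give
\[
\cC(\overline{X \cup Y}) = \cC(\overline{X} \cap \overline{Y}) \subseteq \cC(\cC(\overline{X}),\cC(\overline{Y})) \subseteq T,
\]
so $T \in f(X \cup Y)$.

The remaining claims all follow from one computation. Since $\cC(A)$ is a theory, (\ref{eq:sep}) gives $\overline{\Mod(\cC(A))} = \cC(A)$. Suppose that $\Mod(\cC(A)) \subseteq X \subseteq \widehat{A}$. Then $A \subseteq \overline{X} \subseteq \cC(A)$. Two applications of Cautious Monotonicity give first $\cC(A) \subseteq \cC(\overline{X})$ and then $\cC(\overline{X}) \subseteq \cC(\cC(A)) = \cC(A)$; this is Makinson's Cumulativity~\cite{Mak}. Therefore
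\[
f(X) = X \cap \Mod(\cC(A)) = \Mod(\cC(A)).
\]
The case $X = \widehat{A}$, allowed by Inclusion, shows that $f$ preserves definability and represents $\cC$. The general case then yields Local Monotonicity. This establishes the first theorem.

\begin{theorem}
\label{th:comp}
Every operation with the five basic properties and (E) is represented by a definability-preserving choice function that satisfies Contraction, Coherence, Local Monotonicity, Expansion and (H). Any set of theories satisfying~(\ref{eq:sep}) may serve as the set of models, with membership as satisfaction.
\end{theorem}

For soundness, let $\cM$ and $\models$ be arbitrary. Let $f$ preserve definability and satisfy Contraction, Coherence, Local Monotonicity, Expansion and (H), and put $\cC(A) = \overline{f(\widehat{A})}$. Since $f(\widehat{A})$ is definable, $\Mod(\cC(A)) = f(\widehat{A})$.

Contraction gives Inclusion. If $A \subseteq B \subseteq \cC(A)$, then $f(\widehat{A}) \subseteq \widehat{B} \subseteq \widehat{A}$, and Local Monotonicity gives Cautious Monotonicity. By Contraction and Coherence, $f(Z) = Z$ for every $Z \subseteq f(\widehat{A})$. Taking $Z = f(\widehat{A}) \cap \widehat{B}$, which is $\Mod(\cC(A) \cup B)$, we get
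\begin{equation}
\label{eq:CC}
\cC(\cC(A),B) = \overline{f(\widehat{A}) \cap \widehat{B}}.
\end{equation}
The case $B = \emptyset$ is Idempotence. The right side grows with $B$, which is Threshold Monotonicity. Coherence gives $f(\widehat{A}) \cap \widehat{B} \subseteq f(\widehat{A} \cap \widehat{B})$, and so Conditional Monotonicity.

To prove (E), put
\[
X = \Mod(\cK(A)), \qquad Y = \Mod(\cK(B)).
\]
By~(\ref{eq:K}), $f(\widehat{A}) \subseteq X \subseteq \widehat{A}$, so $f(\widehat{A}) \subseteq f(X)$ by Coherence. Also $\overline{X} = \cK(A)$, because $\cK(A) = \overline{W}$ for $W = \bigcup_{F \supseteq A} f(\widehat{F})$. The same holds for $B$ and $Y$, and thus $\overline{X \cup Y} = \cK(A) \cap \cK(B)$. By Expansion and (H),
\begin{equation}
\label{eq:chain}
\begin{split}
f(\widehat{A}) \cap f(\widehat{B}) &\subseteq f(X) \cap f(Y) \subseteq f(X \cup Y) \\
&\subseteq f(\Mod(\cK(A) \cap \cK(B))).
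\end{split}
\end{equation}
The formulas true throughout the last set form $\cC(\cK(A) \cap \cK(B))$. By~(\ref{eq:CC}), those true throughout the first form $\cC(\cC(A),\cC(B))$. This is (E).

Condition (H) served only for the last inclusion of~(\ref{eq:chain}), which is an equality when $X \cup Y$ is definable. Either hypothesis is therefore enough, where~\cite{LehExp} assumes both.

\begin{theorem}
\label{th:sound}
Let $f$ preserve definability and satisfy Contraction, Coherence, Local Monotonicity and Expansion. Suppose that $f$ satisfies (H), or that the union of any two definable sets is definable. Then $\cC(A) = \overline{f(\widehat{A})}$ has the five basic properties and (E).
\end{theorem}

With (H) as the hypothesis, Theorem~\ref{th:sound} is the exact converse of Theorem~\ref{th:comp}, for any language. When the language has a negation and a disjunction, one also wants models that interpret them classically. The relevant properties of $\cC$ are:
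\[
\textbf{Weak Compactness} \quad \cC(A) = \cL \Rightarrow \cC(B) = \cL \text{ for some finite } B \subseteq A,
\]
\begin{gather}
\cC(A,a,\neg a) = \cL, \label{eq:n1} \\
\cC(A,\neg a) = \cL \Rightarrow a \in \cC(A), \label{eq:n2} \\
\cC(A,a) \cap \cC(A,b) \subseteq \cC(A,a \vee b), \label{eq:o1} \\
a \in \cC(A) \text{ or } b \in \cC(A) \Rightarrow a \vee b \in \cC(A). \label{eq:o2}
\end{gather}
Only the set of models has to change. We use maximal consistent sets, by the usual Lindenbaum argument, as Lehmann does in~\cite{LehSem,LehConn}.

\begin{theorem}
\label{th:conn}
Let $\cL$ be closed under $\neg$ and $\vee$, and let $\cC$ satisfy the five basic properties, Weak Compactness and (\ref{eq:n1})--(\ref{eq:o2}). Then the following are equivalent:
\begin{enumerate}
\item $\cC$ satisfies (E);
\item for some $\cM$ and $\models$ such that
\[
x \models \neg a \Leftrightarrow x \not\models a, \qquad
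x \models a \vee b \Leftrightarrow (x \models a \text{ or } x \models b),
\]
$\cC$ is represented by a definability-preserving choice function that satisfies Contraction, Coherence, Local Monotonicity, Expansion and (H).
\end{enumerate}
\end{theorem}

\textbf{Proof:} Theorem~\ref{th:sound} shows that 2 implies 1. For the converse, call $A$ \emph{consistent} if $\cC(A) \neq \cL$, and let $\cM$ consist of the maximal consistent sets. A superset of an inconsistent set is inconsistent, by Cautious Monotonicity. So, by Weak Compactness and Zorn's lemma, every consistent set extends to a member of $\cM$.

Let $T \in \cM$. Since $\cC(T)$ is consistent and includes $T$, the set $T$ is a theory. By maximality, $a \notin T$ iff $\cC(T,a) = \cL$. Hence $T$ contains at most one of $a$ and $\neg a$ by~(\ref{eq:n1}), and at least one by~(\ref{eq:n2}). If it contains $a$ or $b$, it contains $a \vee b$ by~(\ref{eq:o2}). If it contains neither, it omits $a \vee b$ by~(\ref{eq:o1}). Thus the connectives behave classically.

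Finally, if $S$ is a theory and $a \notin S$, then $S \cup \{\neg a\}$ is consistent by~(\ref{eq:n2}). It extends to a member of $\cM$, which omits $a$. So $\cM$ satisfies~(\ref{eq:sep}), and Theorem~\ref{th:comp} applies. \hfill $\Box$

We close with two examples, not used above, that delimit the statements. The first shows that the two alternative hypotheses of Theorem~\ref{th:sound} cannot both be dropped. Let $\cL = \{a,b,c\}$ and $\cM = \{w,x,y,z\}$, with
\[
\widehat{a} = \{x,y\}, \qquad \widehat{b} = \{x,z\}, \qquad \widehat{c} = \{w,y,z\}.
\]
Let $f$ choose the minimal elements for the strict order whose only pair is $w < x$. It satisfies Contraction, Coherence, Local Monotonicity and Expansion. It preserves definability, since it sends $\cM$ to $\widehat{c}$ and fixes the other definable sets. We have $\cK(a) = \cC(a) = \{a\}$ and $\cK(b) = \cC(b) = \{b\}$. So (E) would require $\cC(\emptyset) = \{c\}$ to be included in $\cC(a,b) = \{a,b\}$.

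The second example concerns Local Monotonicity. Take classical propositional logic on infinitely many variables, and let $m$ be the valuation that makes them all false. Choose $\{m\}$ from any set of valuations that contains $m$, and the whole set otherwise. The resulting $\cC$ has the basic properties and (E) by Theorem~\ref{th:sound}, since unions of two definable sets are definable. Weak Compactness and (\ref{eq:n1})--(\ref{eq:o2}) follow from their classical counterparts.

Suppose that, on some set of models, $\cC$ is represented by a function $f$ satisfying Contraction, Coherence and (H). Let $Y$ be the union of the sets $\widehat{p}$, for $p$ a variable. A formula of $\overline{Y}$ lies in every $\cC(p)$, so it follows classically from a variable that does not occur in it, and is a tautology. Thus $\cC(\overline{Y})$ contains every $\neg p$. By (H) and Contraction, any $x \in f(Y)$ satisfies $p$ and $\neg p$ for some $p$. By Coherence, $x \in f(\Mod(\{p,\neg p\}))$, so $x$ satisfies all of $\cC(p,\neg p) = \cL$. For any variable $q$ we therefore have $f(Y) \subseteq \widehat{\cL} \subseteq \widehat{q} \subseteq Y$. Local Monotonicity with $Y$ as the larger set would give $f(\widehat{q}) \subseteq \widehat{\cL}$, that is, $\cC(q) = \cL$, which is false.

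\end{document}
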